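\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\BER}{\operatorname{BER}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Matching the Best Clustering of an Arbitrary Rating Matrix in Polynomial Time from $\tilde O(n^{3/2})$ Ratings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of an arbitrary $m\times n$ rating matrix with entries in $[-1,1]$, observed through independent erasures and sign flips of known probabilities. The benchmark is a genie that picks the best row and column clusters for the given matrix and averages the rescaled observations over each block. Suppose that $m=\Theta(n)$, that the flip probability is bounded away from $1/2$, and that the expected number $N$ of observed ratings grows faster than $n^{3/2}\sqrt{\ln n}$. We give a polynomial time filter whose mean squared error on every binary matrix is at most that of the genie plus $o(1)$. On every matrix, its error exceeds the approximation error of any $r\times t$ clustering by at most $1/(1+\lambda)+o(1)$, where $\lambda=\Theta(N/(rt))$ is the effective number of ratings per block. If $\lambda$ is large and the observed fraction is much smaller than $1/\lambda$, no estimator improves the term $1/(1+\lambda)$ to first order, even with known clusters. The key is a relaxation that is concave in the row and column clusters jointly. For the erasure channel, we also obtain a guarantee on the bit error rate, and we show that reading $O(\ln(mn))$ adaptively chosen rows and columns removes the $n^{3/2}$ requirement at any fixed accuracy.
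\end{abstract}

\section{Introduction}

A recommendation system has to predict a large table of ratings from a small sample of its entries. Aditya, Dabeer and Dey \cite{add09,add11} cast this task as a decoding problem. In their model, buyers and items fall into hidden groups, the true rating is constant on each block formed by two groups, and the ratings reach the decoder through erasures and random errors. For a fixed channel and random block values, they showed that blocks of logarithmic size are necessary and sufficient for exact recovery, and that polynomial time is enough. Their work carries two lessons: not knowing the clusters costs almost nothing, and cluster structure is worth much more than the low rank it implies. Both were derived for a matrix that is exactly block constant, with every departure from the model treated as memoryless noise. We ask whether they remain true when no structure is assumed.

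To describe what is known, let $m=\Theta(n)$, let there be $r$ row clusters and $t$ column clusters, and let $N$ entries be observed. For block constant matrices, the minimax mean squared error is of order $(rt+m\ln r+n\ln t)/N$ \cite{gao}. Misspecified models were studied in \cite{choi}. Klopp et al.\ \cite{klopp} proved oracle inequalities for arbitrary matrices, in which the approximation error is multiplied by $1+\delta$ without erasures and by $3$ with erasures. All these estimators search over clusterings. Gao et al.\ \cite[Section 6]{gao} asked for an efficient convex relaxation that loses little accuracy.

The polynomial time guarantees known to us are of two kinds. Nuclear norm and max norm methods \cite{klt,srebro} tolerate any departure from the model, but they use only the rank and need $N\gg n\min(r,t)$. Nearest neighbor methods \cite{barman,xu,li} work from about $n^{3/2}$ ratings, but their analysis requires rows with near duplicates. More generally, when rows and columns are clustered separately, the known guarantee doubles the approximation error, even if both one-sided problems are solved optimally \cite{puolamaki}. Such a bound says nothing when the best clustering explains less than half of the variance. Finding that clustering is not an option. The problem contains $k$-means, which is NP-hard to approximate within some constant factor larger than one \cite{awasthi}.

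We show that one can predict as well as the best clustering without finding it. Our setting has three features.
\begin{enumerate}
\item The rating matrix is deterministic and arbitrary, with bounded entries.
\item The channel is that of \cite{add09}, with known parameters.
\item The filter is compared with all clusterings, of all shapes and sizes, at once.
\end{enumerate}
Let $D$ be the mean squared approximation error of a clustering and $\lambda$ its effective number of ratings per block. Let $\Delta$ be the quantity in \eqref{eq:Delta}. It is of order $n^{3/2}\sqrt{\ln n}/N$ when $m=\Theta(n)$ and the flip probability is bounded away from $1/2$. We prove the following.
\begin{itemize}
\item For each $\delta\in(0,1]$, a polynomial time filter has mean squared error at most
\[
(1+\delta)D+\frac1{1+\lambda}+\frac{C\Delta}{\delta}
\]
for every matrix and every clustering (Theorem \ref{thm:main}). On binary matrices it matches the error of block averaging with the best clustering, up to $C\sqrt\Delta$ (Corollary \ref{cor:main}).
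\item The constant in the second term is optimal when $\lambda\to\infty$ and the observed fraction is $o(1/\lambda)$, even if the clusters are known (Theorem \ref{thm:known}).
\item Suppose there are no flips. If the filter may also read $C_\delta\ln(mn)$ rows and columns of its choice, then the bound $D+1/(1+\lambda)+\delta$ holds with no condition on $\Delta$ (Theorem \ref{thm:feedback}).
\item Suppose there are no flips and the matrix is binary. Then a polynomial time filter has a bit error rate within $C(\lambda^{-1/4}+\Delta^{1/6})$ of that of the best block constant matrix (Theorem \ref{thm:ber}).
\end{itemize}
For example, take an $n\times n$ matrix and blocks of side $n^{1/5}$. To get within $o(1)$ of the best such clustering, we need $N\gg n^{8/5}$, which is necessary even when the clusters are known. The bounds based on rank need $N\gg n^{9/5}$.

Section \ref{sect:model} fixes the model. Section \ref{sect:main} contains the results and their proofs, and Section \ref{sect:con} lists what remains open.

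\section{Model and Notation}
\label{sect:model}

Let $m,n\geq2$ and let $X\in[-1,1]^{m\times n}$ be the rating matrix. We call it binary if its entries are $\pm1$. Positions in the matrix are denoted by $e,f$. Independently for each $e$, the entry $X_e$ is erased with probability $\epsilon<1$, in which case $Y_e=0$. Otherwise $Y_e=-X_e$ with probability $p<1/2$ and $Y_e=X_e$ with probability $1-p$. The parameters may depend on $m,n$. When $p=0$, we may take $X$ to be the ratings that the buyers would actually give, so that their noise is arbitrary too. Put
\[
q=1-\epsilon,\qquad N=qmn,\qquad \rho=q(1-2p)^2,\qquad v=\frac1\rho-1,
\]
and let $Z=Y/(q(1-2p))$ and $W=Z-X$. The entries of $W$ are independent, and
\begin{equation}
\label{eq:noise}
\E W_e=0,\qquad \E W_e^2=vX_e^2,\qquad |Z_e|\leq1/\rho,\qquad \E Y_e^2=qX_e^2 .
\end{equation}

For $m\times n$ matrices we use the normalized inner product $\ip FG=\frac1{mn}\sum_eF_eG_e$ and its norm $\|\cdot\|$. Thus $\|\hat X-X\|^2$ is the mean squared error. When $q\to0$, almost all the entries counted in it are missing ratings.

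A clustering $\cC$ consists of a partition of the rows into $r$ sets and a partition of the columns into $t$ sets. Let $P$ and $Q$ be the orthogonal projections that average over these sets. Then $PXQ$ is the best block constant approximation of $X$ on $\cC$. Define
\begin{equation}
\label{eq:Delta}
D(\cC)=\|X-PXQ\|^2,\qquad \lambda=\frac{\rho mn}{rt},\qquad
\Delta=\frac1\rho\sqrt{\frac{(m+n)\ln(mn)}{mn}} .
\end{equation}
The \emph{regret} of an estimator against $\cC$ is the supremum over $X$ of $\E\|\hat X-X\|^2-D(\cC)$.

The letter $C$ denotes absolute constants that may change from line to line, and $\preceq$ is the semidefinite order. We treat eigendecompositions and convex programs as solved exactly. They can be solved to any inverse polynomial accuracy in polynomial time, which suffices for our bounds.

\section{Main Results}
\label{sect:main}

Section \ref{sect:known} establishes the benchmark by treating known clusters. Section \ref{sect:relax} introduces the relaxation, and Section \ref{sect:est} shows how accurately it can be evaluated from $Y$. These pieces are combined in Section \ref{sect:unknown}. Sections \ref{sect:feedback} and \ref{sect:ber} treat feedback and bit errors.

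\subsection{Estimation When Clustering Is Known}
\label{sect:known}

A genie that knows $\cC$ can average $Z$ over each block and shrink the result by a factor $c\in[0,1]$. Its estimate is $cPZQ$. Define
\[
R(c,D,rt)=(1-c)^2+c(2-c)D+\frac{c^2v\,rt}{mn}.
\]
Since $v\leq1/\rho$, we have
\begin{equation}
\label{eq:shrink}
R(c,D,rt)\leq D+\frac1{1+\lambda}\qquad\text{for } c=\frac\lambda{1+\lambda},\ D\geq0 .
\end{equation}

\begin{theorem}
\label{thm:known}
Fix a clustering $\cC$.
\begin{enumerate}
\item For every $X$ and $c\in[0,1]$, $\E\|cPZQ-X\|^2\leq R(c,D(\cC),rt)$. Equality holds if $X$ is binary.
\item If the blocks have equal size, then for every estimator, even one that knows $\cC$, there is a binary $X$ with
\[
\E\|\hat X-X\|^2\geq D(\cC)+\frac{1-q}{(\sqrt\lambda+\pi)^2}-q .
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The map $F\mapsto PFQ$ is an orthogonal projection of rank $rt$. So the squared bias is $(1-c)^2\|X\|^2+c(2-c)D(\cC)$. By \eqref{eq:noise}, the variance is at most $c^2vrt/(mn)$, with equality for binary $X$. This gives Part 1).

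For Part 2), draw for each block an independent $\mu$ with density $\alpha^{-1}\cos^2(\pi\mu/(2\alpha))$ on $[-\alpha,\alpha]$, where $\alpha^2=\pi/(\pi+\sqrt\lambda)$. Fill the block with independent signs of mean $\mu$. With $\sigma^2=\E(1-\mu^2)$, we have $\E D(\cC)\leq\sigma^2$.

Condition on the event that $e$ is erased. Then $X_e$ is independent of $Y$ given the mean $\mu$ of its block, so
\[
\E(\hat X_e-X_e)^2=\sigma^2+\E(\hat X_e-\mu)^2 .
\]
Each other entry of the block has Fisher information $\rho/(1-(1-2p)^2\mu^2)\leq\rho/(1-\alpha^2)$ about $\mu$. The prior has Fisher information $\pi^2/\alpha^2$. The van Trees inequality \cite{gill} gives
\[
\E(\hat X_e-\mu)^2\geq\Big(\frac\lambda{1-\alpha^2}+\frac{\pi^2}{\alpha^2}\Big)^{-1}=\frac1{(\sqrt\lambda+\pi)^2}.
\]
Multiplying by the erasure probability $1-q$, averaging over $e$ and subtracting $\E D(\cC)$ proves the bound on average over $X$. Hence it holds for some $X$.
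\end{IEEEproof}

\subsection{A Concave Relaxation of Clustering}
\label{sect:relax}

Let $\cP_{m,r}$ be the set of symmetric positive semidefinite $m\times m$ matrices with nonnegative entries, unit row sums and trace at most $r$. This is the relaxation of $k$-means due to Peng and Wei \cite{peng}. Its members have eigenvalues in $[0,1]$, and $(P,Q)\in\cP_{m,r}\times\cP_{n,t}$.

The obvious relaxation of $PZQ$ is $AZB$ with $(A,B)\in\cP_{m,r}\times\cP_{n,t}$, but it leads to a bilinear problem. We use $A^{1/2}ZB^{1/2}$ instead. The square roots have two effects. First, $\ip X{A^{1/2}XB^{1/2}}$ is jointly concave in $(A,B)$, by Lieb's theorem \cite{lieb}. Second, the variance is governed by $\tr A\cdot\tr B$, so the relaxation costs nothing statistically.

Let $A,B$ be symmetric with eigenvalues in $[0,1]$, and let $g$ be a function on $[0,1]^2$. We write $g(A,B)$ for the self-adjoint map on $m\times n$ matrices that multiplies $xy^{\mathsf T}$ by $g(a,b)$ whenever $Ax=ax$ and $By=by$. Let $T$ be the map given by $g(a,b)=\sqrt{ab}$, so that $TF=A^{1/2}FB^{1/2}$. Define
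\[
\ell(A,B)=\ip X{X-TX}\geq0 .
\]
Note that $\ell(P,Q)=D(\cC)$.

\begin{lemma}
\label{lem:risk}
For $c\in[0,1]$,
\[
\|X-cTX\|^2\leq(1-c)^2+c(2-c)\ell(A,B),\qquad \tr T^2=\tr A\cdot\tr B .
\]
In particular, if $A,B$ are independent of $Y$ and have traces at most $r,t$, then $\E\|cTZ-X\|^2\leq R(c,\ell(A,B),rt)$, conditionally on $A,B$.
\end{lemma}

\begin{IEEEproof}
For $\tau\in[0,1]$, convexity gives $(1-c\tau)^2\leq(1-c)^2+c(2-c)(1-\tau)$. Apply this to the eigenvalues of $T$ and use $\|X\|\leq1$. The eigenvalues of $T^2$ are the products $ab$, which gives the trace. Finally, $\E\|TW\|^2\leq v\tr T^2/(mn)$ by \eqref{eq:noise}.
\end{IEEEproof}

The gradient of $\ell$ is unbounded, so we do not use Lieb's theorem directly. The next lemma supplies a bounded substitute. It is based on the variational formula for the parallel sum of two operators \cite{anderson}.

\begin{lemma}
\label{lem:split}
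Let $u$ be a function on $[0,1]^2$ and $\zeta\geq0$ a number such that
\begin{equation}
\label{eq:u}
2a\,u(a,b)^2+2b\,(1-u(a,b))^2\leq\sqrt{ab}+\zeta\qquad\text{on }[0,1]^2 .
\end{equation}
Let $U=u(A,B)X$ and $V=X-U$. For symmetric $A',B'$, define the linear function
\[
\phi(A',B')=2\ip U{A'U}+2\ip V{VB'} .
\]
\begin{enumerate}
\item For every clustering, $\ell(A,B)\leq D(\cC)+\phi(P-A,Q-B)+\zeta$.
\item For $\gamma>0$, the function $u_\gamma=(b+\gamma)/(a+b+2\gamma)$ satisfies \eqref{eq:u} with $\zeta=2\gamma$. For this choice, $\phi(I,I)\leq2$ and $\phi(I-A,I-B)\leq4\ell(A,B)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Since $P$ and $Q$ are orthogonal projections,
\[
\|X\|^2-D(\cC)=\|PUQ+PVQ\|^2\leq2\|PU\|^2+2\|VQ\|^2=\phi(P,Q).
\]
Expanding $X$ in the eigenvectors of $A$ and $B$ and using \eqref{eq:u},
\[
\phi(A,B)\leq\ip X{TX}+\zeta=\|X\|^2-\ell(A,B)+\zeta .
\]
Subtracting gives Part 1).

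For $u_\gamma$, the left side of \eqref{eq:u} is at most
\[
2(a+\gamma)u_\gamma^2+2(b+\gamma)(1-u_\gamma)^2=\frac{2(a+\gamma)(b+\gamma)}{a+b+2\gamma}\leq\sqrt{ab}+2\gamma ,
\]
where we used $2ab\leq(a+b)\sqrt{ab}$. Since $0\leq u_\gamma\leq1$, we also have $2u_\gamma^2+2(1-u_\gamma)^2\leq2$ and
\[
2(1-a)u_\gamma^2+2(1-b)(1-u_\gamma)^2\leq2(2-a-b)\leq4(1-\sqrt{ab}).
\]
The same expansion gives the last two claims.
\end{IEEEproof}

\subsection{Error in Evaluating the Relaxation}
\label{sect:est}

Both $\ell$ and $\phi$ are quadratic in the unknown $X$, and we must estimate them at points $(A,B)$ that depend on the data. Such points have about $m^2+n^2$ parameters, which is too many for a union bound. We therefore round each point to one with a short description before consulting the data. Short descriptions are a standard defense against adaptive reuse of a sample \cite{dwork}. Here they exist because $I-A$ is a graph Laplacian.

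We use the theorem of Batson, Spielman and Srivastava \cite{bss}: if $L$ is the Laplacian of a weighted graph on $m$ vertices and $\eta\in(0,1]$, then one can find in polynomial time the Laplacian $L'$ of a weighted graph with at most $Cm/\eta^2$ edges such that $L\preceq L'\preceq(1+\eta)L$.

\begin{lemma}
\label{lem:round}
Let $\eta\in(0,1]$ and $\gamma=1/(mn)$. There is a set $\cN_m$ of symmetric matrices with eigenvalues in $[0,1]$ and $\ln|\cN_m|\leq Cm\eta^{-2}\ln(mn)$ that has the following property. From any $A\in\cP_{m,r}$, one can compute in polynomial time an $\tilde A\in\cN_m$ with
\[
\tr\tilde A\leq r,\qquad A-\tilde A\preceq\eta(I-\tilde A)+\gamma I .
\]
The same holds with $n$ in place of $m$.
\end{lemma}

\begin{IEEEproof}
The matrix $L=I-A\preceq I$ is the Laplacian of the graph with weights $A_{ii'}$. Take $L'$ as above. Its weights are at most $2$, because $L'\preceq2I$. Round them up to multiples of $\gamma/m$. The Laplacian of the complete graph is at most $mI$, so the resulting Laplacian $\tilde L$ satisfies
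\[
L\preceq\tilde L\preceq(1+\eta)L+\gamma I .
\]
Let $\tilde A$ be $I-\tilde L$ with its negative eigenvalues replaced by zero. Each of the at most $Cm/\eta^2$ edges of $\tilde L$ is described by $C\ln(mn)$ bits, which bounds the number of possible $\tilde A$.

Since $I-\tilde L\preceq A$ and $A\succeq0$, the ordered eigenvalues of $\tilde A$ are at most those of $A$. Hence $0\preceq\tilde A\preceq I$ and $\tr\tilde A\leq r$. Since $\tilde L\succeq I-\tilde A$,
\[
A=I-L\preceq I-(1-\eta)\tilde L+\gamma I\preceq I-(1-\eta)(I-\tilde A)+\gamma I .
\]
Subtracting $\tilde A$ completes the proof.
\end{IEEEproof}

Let $S$ be a self-adjoint map on $m\times n$ matrices, with entries $S_{ef}$. By \eqref{eq:noise}, an unbiased estimate of $\ip X{SX}$ is
\[
\Psi(S)=\frac1{mn}\Big(\sum_{e\neq f}S_{ef}Z_eZ_f+\frac1q\sum_eS_{ee}Y_e^2\Big).
\]
If $S$ has operator norm at most one, then its off-diagonal part $S^\circ$ has operator norm at most two. In that case $|\Psi(S)|\leq3/\rho^2$ for every $Y$.

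\begin{lemma}
\label{lem:conc}
Let $S$ be fixed with operator norm at most one. Let $\kappa\in(0,1]$ and $H=\rho^2mn\kappa^2$. With probability at least $1-10e^{-H}$, the following hold.
\begin{enumerate}
\item $|\Psi(S)-\ip X{SX}|\leq C\kappa$.
\item $|\ip{SX}W|\leq C\kappa$.
\item If $S\succeq0$ and $w=v\tr S/(mn)$, then $\ip W{SW}\leq w+C\kappa(1+\sqrt w)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We first bound $\ip W{S^\circ W}$, following the proof of the sparse Hanson--Wright inequality \cite{zhou}. Put $K=S^\circ/2$ and $\omega=2/\rho$, so that $|W_e|\leq\omega$ and $v\leq\omega^2$. Let $W'$ be an independent copy of $W$, and let $g_e,g'_e$ be independent standard Gaussians.

Decoupling \cite[Theorem 6.1.1]{vershynin} bounds $\E\exp(s\sum K_{ef}W_eW_f)$ by $\E\exp(4s\sum K_{ef}W_eW'_f)$. By symmetrization and Jensen's inequality, replacing $(W_e)$ by $(\sqrt{2\pi}\,g_eW_e)$ can only increase the mean of a convex function. The same holds for $W'$. With $z=8\pi s$, we get
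\[
\E\exp\Big(s\sum K_{ef}W_eW_f\Big)\leq\E\exp\Big(z\sum g_eW_eK_{ef}W'_fg'_f\Big).
\]
Suppose $z^2\omega^4\leq1/2$. Given $W$ and $W'$, the matrix $(W_eK_{ef}W'_f)$ has singular values $\sigma_i\leq\omega^2$. Integrating out the Gaussians gives
\[
\prod_i(1-z^2\sigma_i^2)^{-1/2}\leq\exp\Big(z^2\sum K_{ef}^2W_e^2W_f'^2\Big).
\]
Each row and each column of $(K_{ef}^2)$ sums to at most one. So we may integrate out $W$ and then $W'$, each time using $e^y\leq1+2y$ on $[0,1]$:
\[
\E\exp\Big(z^2\sum K_{ef}^2W_e^2W_f'^2\Big)\leq\E\exp\Big(2z^2v\sum K_{ef}^2W_f'^2\Big)\leq\exp(4z^2v^2mn).
\]
The Chernoff bound now shows that, with probability at least $1-2e^{-H}$,
\begin{equation}
\label{eq:hw}
|\ip W{S^\circ W}|\leq\frac C{mn}\big(v\sqrt{mnH}+\omega^2H\big)\leq C\kappa .
\end{equation}

Next write
\[
\Psi(S)-\ip X{SX}=\ip W{S^\circ W}+2\ip{S^\circ X}W+\frac1{mn}\sum_eS_{ee}\Big(\frac{Y_e^2}q-X_e^2\Big).
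\]
The last two terms and $\ip{SX}W$ are sums of independent centered variables. By Hoeffding's inequality, each is at most $C\rho^{-1}\sqrt{H/(mn)}=C\kappa$ in absolute value, except with probability $2e^{-H}$. This proves Parts 1) and 2).

For Part 3), the sum $\sum_eS_{ee}W_e^2$ has mean at most $mnw$, terms in $[0,\omega^2]$, and variance at most $\omega^2mnw$. By Bernstein's inequality, it exceeds $mnw+C(\omega\sqrt{mnwH}+\omega^2H)$ with probability at most $e^{-H}$. Divide by $mn$ and add \eqref{eq:hw}.
\end{IEEEproof}

\subsection{Estimation When Clustering Is Unknown}
\label{sect:unknown}

We can now describe the filter. Its inputs are $Y,\epsilon,p$ and $\delta\in(0,1]$. Let $\kappa=C_1\Delta/\delta$, where $C_1\geq1$ is a large absolute constant. If $\kappa>1$, the filter outputs zero. Otherwise it sets $\eta=\delta/8$, $\gamma=1/(mn)$ and $J=\lceil mn/\rho^2\rceil$.

For a rounded pair $(\tilde A,\tilde B)$, let $\cU=u_\gamma(\tilde A,\tilde B)$ and
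\begin{equation}
\label{eq:S}
S(A',B')=\cU(A'\otimes I)\cU+(I-\cU)(I\otimes B')(I-\cU),
\end{equation}
where $A'\otimes B'$ is the map $F\mapsto A'FB'$. The function in Lemma \ref{lem:split} at $(\tilde A,\tilde B)$ is $\phi=2\ip X{SX}$, and we estimate it by $\hat\phi=2\Psi(S)$. Since $\cU^2+(I-\cU)^2\preceq I$, the operator norm of $S(A',B')$ is at most the larger of the operator norms of $A'$ and $B'$.

\begin{enumerate}
\item For every $r\leq m$ and $t\leq n$, start from any $(A_1,B_1)\in\cP_{m,r}\times\cP_{n,t}$ and repeat the following for $k=1,\dots,J$.
\begin{itemize}
\item Round $(A_k,B_k)$ to $(\tilde A_k,\tilde B_k)$ by Lemma \ref{lem:round}. Let $T_k$ and $\hat\phi_k$ be the corresponding $T$ and $\hat\phi$.
\item Add to $(A_k,B_k)$ the gradient of the linear function $\hat\phi_k$, multiplied by $\rho^2\sqrt{(m+n)/J}/6$. Project onto $\cP_{m,r}\times\cP_{n,t}$ in Frobenius norm to get $(A_{k+1},B_{k+1})$.
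\end{itemize}
\item Among all $(r,t,k)$ and all $c\in[0,1]$ with $c^2vrt\leq mn$, choose a minimizer of $R(c,\Psi(I-T_k),rt)$.
\item Output $\hat X=cT_kZ=c\tilde A_k^{1/2}Z\tilde B_k^{1/2}$, with its entries clipped to $[-1,1]$.
\end{enumerate}
Since $\kappa\leq1$ forces $1/\rho$ and $1/\delta$ to be at most $\sqrt{mn}$, the running time is polynomial in $m$ and $n$.

\begin{theorem}
\label{thm:main}
Let $X\in[-1,1]^{m\times n}$ and $\delta\in(0,1]$. With probability at least $1-(mn)^{-(m+n)}$, for all clusterings $\cC$ and all $c\in[0,1]$,
\begin{equation}
\label{eq:main}
\|\hat X-X\|^2\leq R(c,D(\cC),rt)+\delta D(\cC)+\frac{C\Delta}\delta .
\end{equation}
In particular,
\begin{equation}
\label{eq:main2}
\|\hat X-X\|^2\leq(1+\delta)D(\cC)+\frac1{1+\lambda}+\frac{C\Delta}\delta .
\end{equation}
Both bounds also hold for $\E\|\hat X-X\|^2$.
\end{theorem}

\begin{IEEEproof}
If $\kappa>1$, the error is at most $1<\kappa$ and there is nothing to prove. Assume that $\kappa\leq1$.

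We begin by fixing a good event. For each $(\tilde A,\tilde B)\in\cN_m\times\cN_n$, consider the maps $T$, $T^2$ and $I-T$. Consider also the maps \eqref{eq:S} in which each of $A',B'$ has the form $(\Pi+\Pi^{\mathsf T})/2$ for a permutation matrix $\Pi$. All these maps have operator norm at most one. Their number is at most
\[
4\,|\cN_m|\,|\cN_n|\,m!\,n!\leq\exp\big(C\delta^{-2}(m+n)\ln(mn)\big).
\]
In Lemma \ref{lem:conc} we have $H=C_1^2\delta^{-2}(m+n)\ln(mn)$. So for large $C_1$, the lemma holds for all these maps with probability at least $1-(mn)^{-(m+n)}$. We work on this event.

By Birkhoff's theorem, every symmetric doubly stochastic matrix is a convex combination of the matrices $(\Pi+\Pi^{\mathsf T})/2$. Therefore, for every rounded pair,
\begin{equation}
\label{eq:unif}
|\hat\phi(A',B')-\phi(A',B')|\leq C\kappa\qquad\text{on }\cP_{m,r}\times\cP_{n,t}.
\end{equation}

Next we show that some iterate is good. Fix $\cC$, consider the run with its values of $r,t$, and put $\ell_k=\ell(\tilde A_k,\tilde B_k)$. Let $\phi_k$ be the function $\phi$ at $(\tilde A_k,\tilde B_k)$. It is monotone in the semidefinite order. So Lemma \ref{lem:round} and Part 2) of Lemma \ref{lem:split} give
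\[
\phi_k(A_k-\tilde A_k,B_k-\tilde B_k)\leq4\eta\ell_k+2\gamma .
\]
Apply Part 1) of Lemma \ref{lem:split} at $(\tilde A_k,\tilde B_k)$ and write $P-\tilde A_k=(P-A_k)+(A_k-\tilde A_k)$, and likewise for $Q$. Using \eqref{eq:unif} and $\gamma\leq\kappa$, we get
\begin{equation}
\label{eq:step}
(1-4\eta)\ell_k\leq D(\cC)+\hat\phi_k(P-A_k,Q-B_k)+C\kappa .
\end{equation}

The set $\cP_{m,r}\times\cP_{n,t}$ has Frobenius diameter at most $\sqrt{m+n}$. The gradient of $\hat\phi_k$ has Frobenius norm at most $6/\rho^2$. For any sequence of linear functions, the average regret of projected gradient ascent with our step size is at most the product of these two bounds divided by $\sqrt J$ \cite{zinkevich}. Hence
\[
\frac1J\sum_{k=1}^J\hat\phi_k(P-A_k,Q-B_k)\leq\frac{6\sqrt{m+n}}{\rho^2\sqrt J}\leq6\Delta .
\]
Average \eqref{eq:step} over $k$ and use $(1-4\eta)^{-1}\leq1+\delta$. This gives
\begin{equation}
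\label{eq:good}
\min_k\ell_k\leq(1+\delta)D(\cC)+C\kappa .
\end{equation}

It remains to analyze the selection. For any candidate $(r,t,k,c)$,
\[
\|cT_kZ-X\|^2=\|X-cT_kX\|^2-2\ip{(cT_k-c^2T_k^2)X}W+c^2\ip W{T_k^2W}.
\]
Lemma \ref{lem:risk} bounds the first term and gives $\tr T_k^2\leq rt$. By Part 2) of Lemma \ref{lem:conc}, the second term is at most $C\kappa$. By Part 3) and the constraint $c^2vrt\leq mn$, the third is at most $c^2vrt/(mn)+C\kappa$. Thus
\[
\|cT_kZ-X\|^2\leq R(c,\ell_k,rt)+C\kappa .
\]
Also $|\Psi(I-T_k)-\ell_k|\leq C\kappa$, and $R$ is increasing in its second argument with slope at most one. Clipping can only reduce the error. So the output has error at most $R(c,\ell_k,rt)+C\kappa$ for \emph{every} candidate.

With \eqref{eq:good}, this proves \eqref{eq:main} when $c^2vrt\leq mn$. Any other $c$ has $R>1$, so the bound for $c=0$ covers it. Now \eqref{eq:main2} follows from \eqref{eq:shrink}. Off the good event the error is at most $4$, which gives the bounds in expectation.
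\end{IEEEproof}

\begin{corollary}
\label{cor:main}
Consider a sequence of problems with $\Delta\to0$, and run the filter with $\delta=\sqrt\Delta$.
\begin{enumerate}
\item For every binary $X$,
\[
\E\|\hat X-X\|^2\leq\min_{\cC,\;c\in[0,1]}\E\|cPZQ-X\|^2+C\sqrt\Delta .
\]
\item Let $\cC$ have blocks of equal size, and let $q\to0$. If $\lambda\to\infty$, the regret of the filter tends to zero. If $\lambda$ is bounded, the regret of every estimator stays bounded away from zero, even if it knows $\cC$.
\item Let $\cC$ have blocks of equal size, let $\lambda\to\infty$ and let $\lambda(q+\sqrt\Delta)\to0$. Then the smallest possible regret is $(1+o(1))/\lambda$, whether or not $\cC$ is known, and the filter attains it.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Since $D(\cC)\leq1$, the terms involving $\delta$ in Theorem \ref{thm:main} add up to at most $C\sqrt\Delta$. Part 1) follows from \eqref{eq:main} and the equality case of Theorem \ref{thm:known}. Parts 2) and 3) follow from \eqref{eq:main2} and Part 2) of Theorem \ref{thm:known}.
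\end{IEEEproof}

\noindent
{\bf Remark:} Let $m=\Theta(n)$ and let $p$ be fixed. If $rt\geq n^{3/2}\sqrt{\ln n}$, then \eqref{eq:main2} is at most $(1+\delta)D(\cC)+O(rt/(\delta N))$. This is the form of the bound proved in \cite{klopp} for exhaustive search without erasures. For our channel and in this range, Theorem \ref{thm:main} therefore answers the question of \cite{gao}. When $\min(r,t)\ll\sqrt n$, the bound of \cite{klt}, of order $n\min(r,t)/N$ up to a logarithm, is the better one.

\noindent
{\bf Remark:} There is evidence that efficient algorithms need a term like $\Delta$. For Bernoulli block models with $\sqrt n$ clusters and no erasures, estimators of degree $d$ have error $\Omega(d^{-4}n^{-1/2})$ \cite{luo}. Related bounds appear in \cite{even}. These results concern other noise models, and we prove no computational lower bound here.

\subsection{Estimation With Feedback}
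\label{sect:feedback}

A real system can ask for ratings. The next result shows that a few such requests replace the condition on $\Delta$, for all cluster sizes.

\begin{theorem}
\label{thm:feedback}
Let $p=0$, and let $r,t$ and $\delta\in(0,1]$ be given. There is a randomized filter that sees $Y$, reads at most $C_\delta\ln(mn)$ complete rows and columns of $X$ chosen adaptively, and satisfies
\[
\E\|\hat X-X\|^2\leq D(\cC)+\frac1{1+\lambda}+\delta
\]
for every $X$ and every clustering with $r$ row sets and $t$ column sets. The constant $C_\delta$ depends only on $\delta$. For fixed $\delta$, the filter runs in polynomial time.
\end{theorem}

\begin{IEEEproof}
By approximating $u_{\delta/8}$ uniformly, we find a polynomial $u=\sum u_{ij}a^ib^j$, depending only on $\delta$, that satisfies \eqref{eq:u} with $\zeta=\delta/2$. For $(A,B)\in\cP_{m,r}\times\cP_{n,t}$, the function in Lemma \ref{lem:split} is
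\[
\phi(A',B')=\frac{\tr(GA')}m+\frac{\tr(G'B')}n,\qquad G=\frac2nUU^{\mathsf T},\quad G'=\frac2mV^{\mathsf T}V .
\]
Since $U=\sum u_{ij}A^iXB^j$,
\[
G=2\sum_{i,j,i',j'}u_{ij}u_{i'j'}\,A^i\,\frac{XB^{j+j'}X^{\mathsf T}}n\,A^{i'} .
\]
Run the Markov chain with transition matrix $B$ for $2\deg u$ steps from a uniformly random column. Read the columns $x_0,x_1,\dots$ of $X$ that it visits. Then $\E[x_0x_j^{\mathsf T}]=XB^jX^{\mathsf T}/n$, and substitution gives an unbiased estimate of $G$. Because $A$ is stochastic, the entries of this estimate are at most $2(\sum|u_{ij}|)^2$ in absolute value. Estimate $G'$ in the same way, with the polynomial $1-u$ and the chain $A$ on the rows. Let $\Gamma$, which depends only on $\delta$, bound the entries of both estimates.

The matrices $A/m$ and $B/n$ range over convex subsets of probability simplices. On a convex subset of the simplex in $\mathbb R^d$, the follow-the-regularized-leader rule with the entropy regularizer has regret at most $C\Gamma\sqrt{J\ln d}$ against any $J$ linear gains with coefficients bounded by $\Gamma$ \cite[Section 2.5]{shalev}. Use this rule to choose $A_k$ and $B_k$, with fresh estimates of $G$ and $G'$ at $(A_k,B_k)$ as the gains in round $k$. The estimates are unbiased given the past, so
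\[
\frac1J\sum_{k=1}^J\E\,\phi_k(P-A_k,Q-B_k)\leq C\Gamma\sqrt{\frac{\ln(mn)}J}.
\]
The right side is at most $\delta/2$ for a suitable $J=O(\Gamma^2\delta^{-2}\ln(mn))$. Choose $k$ uniformly at random. By Lemma \ref{lem:split}, $\E\,\ell(A_k,B_k)\leq D(\cC)+\delta$.

The pair $(A_k,B_k)$ is independent of $Y$. So Lemma \ref{lem:risk} and \eqref{eq:shrink} prove the bound for $\hat X=\frac\lambda{1+\lambda}A_k^{1/2}ZB_k^{1/2}$.
\end{IEEEproof}

\noindent
{\bf Remark:} Take $q=rt/(\delta mn)$, or read the whole matrix if this exceeds one. The regret is then at most $2\delta$, and the expected number of ratings used is $O_\delta(rt+(m+n)\ln(mn))$. When $r$ and $t$ are powers of $m$ and $n$, this is the order of the number of bits needed to describe a binary block constant matrix.

\subsection{Bit Error Rate}
\label{sect:ber}

For binary matrices, let $\BER(F,X)=(1-\ip FX)/2$ be the fraction of entries on which $F$ and $X$ disagree. We convert Theorem \ref{thm:main} into a bound on this quantity by agnostic boosting, in the manner of \cite{feldman}.

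\begin{theorem}
\label{thm:ber}
Let $p=0$, let $X$ be binary, and let $r,t$ be given. There is a randomized polynomial time filter with binary output such that
\[
\E\,\BER(\hat X,X)\leq\BER(M,X)+C\big(\lambda^{-1/4}+\Delta^{1/6}\big)
\]
for every binary $M$ that is block constant on a clustering with $r$ row sets and $t$ column sets.
\end{theorem}

\begin{IEEEproof}
We may assume that $\lambda\geq1$ and $\Delta\leq1$. Let $J=\lfloor\min(\lambda^{1/2},\Delta^{-1/3})\rfloor$. Define $q'\geq q/J$ by $1-(1-q')^J=q$. For each observed entry, draw $J$ Bernoulli($q'$) indicators conditioned on not all being zero. This produces $J$ independent samples of the entries of $X$, each of rate $q'$. For each sample, $\lambda$ is replaced by at least $\lambda/J$, and $\Delta$ by at most $J\Delta\leq1$.

Start from $F_1=0$. In round $k$, let $X_k=X-F_k$, let $\Sigma_k$ be the matrix of signs of $F_k$ (with $+1$ at zeros), and put
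\[
s_k=\ip{X_k}{\Sigma_k},\qquad g_k=\|PX_kQ\|,
\]
where $P,Q$ belong to the clustering of $M$. Use the $k$th sample in two ways.

First, apply Theorem \ref{thm:main} to $X_k/2$ with $\delta=\sqrt{J\Delta}$, and double the output to get $\hat X_k$. Second, let $\hat s_k$ be the sum of $(X_k)_e(\Sigma_k)_e$ over the sample, divided by $q'mn$. It is unbiased for $s_k$, with variance at most $4J/\lambda$. Put $\xi=J/\lambda+\sqrt{J\Delta}$. Given the earlier rounds,
\[
\E\|X_k-\hat X_k\|^2\leq\|X_k\|^2-g_k^2+C\xi,\qquad
\E\|X_k-\hat s_k\Sigma_k\|^2\leq\|X_k\|^2-s_k^2+C\xi .
\]
Let $F_{k+1}$ be $F_k+(\hat X_k+\hat s_k\Sigma_k)/2$, clipped to $[-1,1]$. By convexity,
\[
\E\|X_{k+1}\|^2\leq\E\|X_k\|^2-\tfrac12\E(g_k^2+s_k^2)+C\xi .
\]
Summing over $k$ and using $\|X_1\|=1$ gives
\begin{equation}
\label{eq:boost}
\frac1J\sum_{k=1}^J\E(g_k^2+s_k^2)\leq\frac2J+C\xi\leq C\big(\lambda^{-1/2}+\Delta^{1/3}\big).
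\end{equation}
Since $M=PMQ$, $\|M\|=1$ and $\ip{F_k}{M-\Sigma_k}\leq0$,
\[
2\big(\BER(\Sigma_k,X)-\BER(M,X)\big)=\ip{X_k}M-s_k+\ip{F_k}{M-\Sigma_k}\leq g_k+|s_k| .
\]
Output $\Sigma_k$ for a uniformly random $k$. The claim follows from \eqref{eq:boost} and the Cauchy--Schwarz inequality.
\end{IEEEproof}

\noindent
{\bf Remark:} Suppose an adversary who does not see the erasure pattern changes $49\%$ of the entries of a block constant matrix. If $q\to0$, $\lambda\to\infty$ and $\Delta\to0$, the filter still predicts $51\%-o(1)$ of the missing entries of the changed matrix correctly, in expectation.

\section{Conclusion}
\label{sect:con}

We compared efficient filters with a genie that is given the best clustering of an arbitrary rating matrix. For $m=\Theta(n)$, known channel parameters and a flip probability bounded away from $1/2$, the genie has no asymptotic advantage in mean squared error once $N\gg n^{3/2}\sqrt{\ln n}$. For the erasure channel, a logarithmic number of chosen rows and columns removes this condition at any fixed accuracy. The filter outputs predictions and does not identify the clusters.

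Three questions remain. We do not know whether the bound $C\sqrt\Delta$ in Corollary \ref{cor:main} can be lowered to $C\Delta$. We make no claim that the exponents in Theorem \ref{thm:ber} are optimal. Finally, the running time is a large polynomial, and a practical method for the relaxation would be of interest.

\end{document}
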